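\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Oscillation of $k$-spacings over all choices of blocks]{The oscillation modulus of the $k$-spacings process over all choices of disjoint blocks: a sharp threshold and a GUE constant}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A uniform sample with $Nk+r$ spacings contains $\binom{N+r}{r}$ families of $N$ non-overlapping $k$-spacings, all with the same law. We ask how far the known limit laws for the oscillation modulus of the reduced $k$-spacings empirical process hold for all these families at once. Limits are in probability, and the window $a\to0$ satisfies $\log(1/a)/(Na)\to\gamma^2<\infty$, which covers Stute's case $\gamma=0$ and the Erd\H{o}s--R\'enyi case. If $r=o(\log(1/a))$, the laws hold uniformly, whatever the step $k$. This condition is also necessary when $2\le k\le a^{-2+\varepsilon}$, and when $2\le k\le r+1$. If $r\sim\lambda\log(1/a)$ and $k\to\infty$ with $k\le a^{-2+\varepsilon}$, the normalized moduli fill an explicit interval. For $\gamma=0$ its upper end is given by the large deviation rate of the largest GUE eigenvalue. For $\gamma=0$ and fixed $k\ge2$, Stute's law is destroyed by deleting on the order of $\log(1/a)$ well-chosen observations.
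\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Let $U_{1,n}\le\dots\le U_{n,n}$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and put $U_{0,n}=0$, $U_{n+1,n}=1$. We write
\[
n+1=Nk+r,
\]
where the integers $k\ge1$ and $r\ge0$ may depend on $N$, and $N\to\infty$. To form $N$ non-overlapping $k$-spacings one has to leave $r$ simple spacings unused. The possible choices are indexed by the integer sequences $\pi$ with $0\le\pi_1\le\dots\le\pi_N\le r$, which we call \emph{arrangements}:
\[
D_i^\pi=U_{ik+\pi_i,n}-U_{(i-1)k+\pi_i,n},\qquad 1\le i\le N .
\]
Let $H_k$ be the gamma distribution function with parameters $k$ and one. The reduced empirical process of the arrangement $\pi$ is
\[
\alpha_N^\pi(s)=N^{-1/2}\sum_{i=1}^N\bigl(\one\{H_k((n+1)D_i^\pi)\le s\}-s\bigr),\qquad 0\le s\le1 .
\]
Spacings are exchangeable, so its law does not depend on $\pi$.

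For a window $a=a_N$ we put $L=\log(1/a)$, and we assume throughout that
\begin{equation}
a\to0,\qquad \frac{L}{Na}\to\gamma^2\quad\text{for some }\gamma\in[0,\infty). \tag{A}
\end{equation}
The oscillation modulus, with Stute's norming, is
\[
T_N(\pi)=(2aL)^{-1/2}\sup_{|s-s'|\le a}|\alpha_N^\pi(s)-\alpha_N^\pi(s')| .
\]

The modulus of the uniform empirical process was determined by Stute \cite{St} and by Mason, Shorack and Wellner \cite{MSW}. Spacings processes go back to Pyke \cite{Py}, and Gaussian approximations for $k$-spacings are given in \cite{ABH}. Lo \cite{Lo} transferred the oscillation laws to the arrangement $\pi=0$, in probability and almost surely for a representation (see also \cite{Lo2}). There the step is fixed, or tends to infinity subject to
\begin{equation}\label{Lo}
a\le k^{k(\delta-2)}\exp(-k^\delta/2)\quad\text{for some }\delta>2,
\end{equation}
which forces $k=o(L^{1/2})$. More recently, Bouzebda and Nessigha \cite{BN} proved a functional law for the increments of the corresponding quantile process, with $k$ fixed. In these works the blocks are laid down from left to right, and any remainder is left at the right end.

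Our aim is to find how far the laws of \cite{Lo} can be made independent of this convention. The answer involves the following constants. For $\lambda,\gamma\ge0$ and $s>0$, let
\begin{equation}\label{Psi}
\Psi_{\lambda,\gamma}(s)=\frac{e^{\gamma s}-1-\gamma s}{\gamma^2}+\lambda\bigl(2u+1-e^{-2u}\bigr),
\qquad \sqrt\lambda\,\sinh u=\frac{\sinh(\gamma s/2)}{\gamma}.
\end{equation}
For $\gamma=0$ the two fractions are read as $s^2/2$ and $s/2$. For $\lambda=0$ the term containing $u$ is omitted. Define
\[
\kappa(\lambda,\gamma)=\min_{s>0}\frac{1+\Psi_{\lambda,\gamma}(s)}{\sqrt2\,s}.
\]
The case $\lambda=0$ gives the classical constants: $\kappa(0,0)=1$, and $\kappa(0,c^{-1/2})=(c/2)^{1/2}(\beta^+-1)$, where $\beta^+>1$ solves $\beta^+(\log\beta^+-1)=c^{-1}-1$. The latter corresponds to $a=cN^{-1}\log N$. For $\lambda>0$ one has $\kappa(\lambda,\gamma)>\kappa(0,\gamma)$, and
\begin{equation}\label{GUE}
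\kappa(\lambda,0)=z\sqrt{\lambda/2},\qquad\text{where}\quad \lambda\int_2^z\sqrt{y^2-4}\,dy=1 .
\end{equation}
This integral is the upper tail rate function of the largest eigenvalue of the Gaussian unitary ensemble (GUE); see \cite{AGZ}.

Some of our lower bounds use the following condition, which is much weaker than \eqref{Lo}:
\begin{equation}
k\le a^{-2+\varepsilon}\quad\text{for some $\varepsilon>0$ and all large $N$}. \tag{K}
\end{equation}

\begin{theorem}\label{t1}
Assume {\rm(A)} and $r/L\to\lambda\in[0,\infty)$.

\noindent{\rm(I)} For every sequence of steps $k\ge1$,
\[
\min_\pi T_N(\pi)=\kappa(0,\gamma)+o_P(1),\qquad \max_\pi T_N(\pi)\le\kappa(\lambda,\gamma)+o_P(1).
\]

\noindent{\rm(II)} If $k\to\infty$ and {\rm(K)} holds, then $\max_\pi T_N(\pi)\to\kappa(\lambda,\gamma)$ in probability. Moreover, the set of all values $T_N(\pi)$ converges in probability, for the Hausdorff distance, to the interval $[\kappa(0,\gamma),\kappa(\lambda,\gamma)]$.

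\noindent{\rm(III)} If $\lambda>0$, $k\ge2$ and {\rm(K)} holds, in particular if $\lambda>0$ and $k\ge2$ is fixed, then there is $\varepsilon_0=\varepsilon_0(\lambda,\gamma)>0$ such that
\[
P\Bigl(\max_\pi T_N(\pi)>\kappa(0,\gamma)+\varepsilon_0\Bigr)\to1 .
\]
\end{theorem}

The next theorem gives the threshold for the property
\begin{equation}
\max_\pi|T_N(\pi)-\kappa(0,\gamma)|\to0\quad\text{in probability}. \tag{U}
\end{equation}

\begin{theorem}\label{t2}
Assume {\rm(A)}.

\noindent{\rm(I)} If $r=o(L)$, then {\rm(U)} holds for every sequence of steps $k\ge1$.

\noindent{\rm(II)} Let $k\ge2$, and suppose that {\rm(K)} holds or that $r\ge k-1$ for all $N$. Then {\rm(U)} holds only if $r=o(L)$.

\noindent{\rm(III)} If $r\ge k-1$ and $k/L\to\infty$, then $\max_\pi T_N(\pi)\to\infty$ in probability.
\end{theorem}

\begin{remark}
Taking $r=0$ shows that, under (A), the weak laws of \cite{Lo} need no condition on $k$ at all. With the customary choice $N=[(n+1)/k]$, however, $r$ can be any number from $0$ to $k-1$. By Theorem \ref{t2}, \emph{the laws hold uniformly in the arrangement, for every such sequence of remainders, if and only if $k=o(\log(1/a))$.} Theorem \ref{t1} describes the boundary. For example, if $a=N^{-1/2}$, $k=[\frac12\log N]$ and $r=k-1$, each prescribed arrangement gives the limit $1$, while the arrangements together fill $[1,1.976\ldots]$.
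\end{remark}

In Stute's case the results also apply to the usual left-to-right process when observations are deleted.

\begin{corollary}\label{c1}
Assume {\rm(A)} with $\gamma=0$, and $r/L\to\lambda\in[0,\infty)$. For each way of deleting $r$ of the $n$ observations, form the reduced process of the $N$ non-overlapping $k$-spacings of the remaining $Nk-1$ points, with norming factor $Nk$. Then all three parts of Theorem \ref{t1} hold with these processes in place of the $\alpha_N^\pi$.
\end{corollary}

\begin{remark}
For the uniform empirical process, deleting $r$ observations changes each count by at most $r$. Stute's law therefore survives any $o((NaL)^{1/2})$ deletions. For $k$-spacings with fixed $k\ge2$ it survives only $o(L)$ deletions. When $a=N^{-1/2}$, these two orders are $N^{1/4}(\log N)^{1/2}$ and $\log N$.
\end{remark}

\begin{remark}
The proofs rest on the observation that maximizing a count over $\pi$ is a last passage percolation problem. The link between such problems and the GUE is due to Baryshnikov \cite{Ba} and to Gravner, Tracy and Widom \cite{GTW}. Large deviations with the GUE rate are known for independent weights in thin rectangles \cite{Ib} and for random words \cite{HM}. Here the weights are independent only along each path. They can be strongly dependent across paths, and about $1/a$ mutually dependent arrays of weights must be treated together. Our contribution is the two-sided comparison of this system with the solvable Poisson model (Propositions \ref{p1} and \ref{p2}). The exact formulas for that model come from Johansson \cite{Jo} and Ledoux \cite{Le}.
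\end{remark}

Section \ref{s2} contains the technical work, and Section \ref{s3} derives the results.

\section{Technical lemmas}\label{s2}

Put $t=Na$ and $B=(tL)^{1/2}$. By (A), $L/B\to\gamma$, $B\to\infty$, and every power of $L$ is $o(N)$. The letter $C$ denotes absolute constants, $[z]$ is the integer part of $z$, and intervals are open on the left and closed on the right. All arguments apply equally along subsequences of $N$.

A \emph{field} is an array $\eta=(\eta_x)$ of integrable random variables indexed by \emph{sites} $x=(i,j)$. Unless stated otherwise, the rows are $1\le i\le N$ and the columns are $0\le j\le r$. We identify an arrangement $\pi$ with the \emph{path} $\{(i,\pi_i)\}$, and we set
\[
S_\pi(\eta)=\sum_{x\in\pi}(\eta_x-\E\eta_x),\qquad \|\eta\|=\max_\pi|S_\pi(\eta)| .
\]
A field is \emph{path-independent} if its entries along each path are independent.

Let $E_1,E_2,\dots$ be independent standard exponential variables. For an interval $I\subset[0,1]$ of length $|I|$, define
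\[
V_{i,j}=H_k(E_{(i-1)k+j+1}+\dots+E_{ik+j}),\qquad \xi^I_x=\one\{V_x\in I\}.
\]
The field $\xi^I$ is path-independent, with Bernoulli entries of mean $|I|$. Let
\[
\omega_\pi(h)=\sup_{|I|\le h}|S_\pi(\xi^I)| .
\]

\begin{lemma}\label{l1}
Let $k$ and $r$ be arbitrary. There are deterministic sequences $a^\pm\sim a$ and a version of the family $(T_N(\pi))_\pi$ such that, with probability tending to one, for all $\pi$,
\[
\omega_\pi(a^-)-L^{-1/4}B\le\sqrt2\,B\,T_N(\pi)\le\omega_\pi(a^+)+L^{-1/4}B .
\]
\end{lemma}

\begin{proof}
Represent the simple spacings as $E_j/(E_1+\dots+E_{n+1})$. As in \cite{Lo}, introduce $\psi(s)=H_k(\mu H_k^{-1}(s))$, where $\mu=(E_1+\dots+E_{n+1})/(n+1)$. The increment of $N^{1/2}\alpha_N^\pi$ over $I$ equals
\begin{equation}\label{inc}
\Bigl(\sum_{x\in\pi}\one\{V_x\in\psi(I)\}-N|\psi(I)|\Bigr)+N\bigl(|\psi(I)|-|I|\bigr).
\end{equation}
We have $\psi'(s)=\mu^k\exp(-(\mu-1)H_k^{-1}(s))$. Hence, on the event $\mu>1/2$,
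\[
\int_0^1(\psi'-1)^2=\Bigl(1+\frac{(\mu-1)^2}{2\mu-1}\Bigr)^k-1 .
\]
This is $O_P(1/N)$, because $\E\,k(\mu-1)^2\le1/N$. The same holds for $\psi^{-1}$, which corresponds to $1/\mu$.

By the Cauchy--Schwarz inequality, with probability tending to one, $\psi$ and $\psi^{-1}$ change the length of every interval with $|I|\le a$ by at most $\Delta=L^{1/4}(a/N)^{1/2}$. Since $\Delta=o(a)$ and $N\Delta=L^{-1/4}B$, the lemma follows from \eqref{inc} with $a^\pm=a\pm\Delta$.
\end{proof}

We shall need to round paths. In an array with $M$ rows, a path is determined by the numbers $\tau_j=\#\{i:\pi_i<j\}$, $1\le j\le r$. For an integer $d\ge1$, let $\pi^{(d)}$ be the path obtained by rounding each $\tau_j$ down to a multiple of $d$. Then $\pi$ and $\pi^{(d)}$ agree outside a set $R(\pi^{(d)})$ of at most $rd$ rows, which depends only on $\pi^{(d)}$. For any integer $y>r$, the number of rounded paths is
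\begin{equation}\label{net}
\binom{[M/d]+r}{r}\le\Bigl(e+\frac{eM}{dy}\Bigr)^y .
\end{equation}

\begin{lemma}\label{l2}
Let $\eta\ge0$ be a path-independent field with $M$ rows such that $\E(e^{\eta_x}-1)\le p\le1$ for all $x$. For every integer $y>r$,
\[
P\bigl(\|\eta\|>C(\sqrt{Mpy}+y)\bigr)\le e^{-y}.
\]
\end{lemma}

\begin{proof}
For a set $R$ of rows, let $Z_R=\max_\pi\sum_{i\in R}\eta_{i,\pi_i}$. Expand $\prod(1+(e^{\eta_x}-1))$ along a maximizing path, and bound the result by the sum over all subsets of paths. This gives
\begin{equation}\label{ZR}
\E e^{Z_R}\le\sum_{j\ge0}\binom{|R|}{j}\binom{j+r}{r}p^j\le2^re^{2p|R|}.
\end{equation}
As $\E\eta_x\le p$, this proves the lemma when $Mp\le2y$. Suppose from now on that $Mp>2y$.

For $|\theta|\le1$ we have $\E e^{\theta(\eta_x-\E\eta_x)}\le\exp\E(e^{\theta\eta_x}-1-\theta\eta_x)\le e^{p\theta^2}$. So a centered sum $S$ over at most $m$ sites of a fixed path satisfies
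\begin{equation}\label{Bern}
P\bigl(|S|>2\sqrt{mph}+2h\bigr)\le2e^{-h},\qquad h>0.
\end{equation}
Let $d_0$ be the power of two in $[M/y,2M/y)$, let $d_l=2^{-l}d_0$, and let $l_*$ be the first $l$ with $pd_l\le1$. Then $d_{l_*}\ge1$ and $l_*\le\log_2(4Mp/y)$. By \eqref{net} there are at most $e^{(l+2)y}$ paths $\pi^{(d_l)}$.

For $l\ge1$, the path $\pi^{(d_l)}$ determines $\pi^{(d_{l-1})}$, and the two differ in at most $4M2^{-l}$ rows. Thus $S_{\pi^{(d_l)}}(\eta)-S_{\pi^{(d_{l-1})}}(\eta)$ is a difference of two centered sums of at most that many terms. Apply \eqref{Bern} with $h=h_l=(2l+6)y$ to these sums, and with $h=h_0$ to $S_{\pi^{(d_0)}}(\eta)$. Outside an event of probability at most $4\sum_{l\ge0}e^{-(l+4)y}\le e^{-y}/2$, we obtain
\[
\max_\pi|S_{\pi^{(d_{l_*})}}(\eta)|\le C\sqrt{Mpy}+Cy(l_*+1)^2 .
\]

Finally, let $R=R(\pi^{(d_{l_*})})$. Then $p|R|\le y$, so $|S_\pi(\eta)-S_{\pi^{(d_{l_*})}}(\eta)|\le Z_R+y$. By \eqref{ZR}, all these $Z_R$ are at most $3y+h_{l_*}$ outside an event of probability at most $e^{-4y}$. Since $(l_*+1)^2\le C\sqrt{Mp/y}$, the lemma follows.
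\end{proof}

Call a sequence of random variables $X_N\ge0$ \emph{negligible} if $P(X_N>\varepsilon B)=O(a^2)$ for every $\varepsilon>0$.

When $r=O(L)$, we cut the rows into consecutive \emph{bands} of $b=\lceil L^2\rceil$ rows. The last $r$ rows of each band, and the rows of the final incomplete band, are called \emph{buffer rows}. There are $o(N)$ of them. The sites in the other rows of the $l$-th band form its \emph{core} $Q_l$, and
\[
|Q_l|\le q:=b(r+1)=O(L^3).
\]
Row $i$ of $V$ involves only the $E_j$ with $(i-1)k<j\le(i+r)k$. Hence the restrictions of $V$ to the different cores are independent.

\begin{lemma}\label{l3}
Let $r=O(L)$.

\noindent{\rm(i)} Let $\eta\ge0$ be a path-independent field with $M$ rows. Suppose that, for each fixed $K>0$, the number $p_K=\max_x\E(e^{K\eta_x}-1)$ satisfies $p_K\to0$ and $Mp_K=o(t)$. Then $\|\eta\|$ is negligible.

\noindent{\rm(ii)} Let $W_1,\dots,W_M\ge0$ be independent, with $M\le N$ and $\max_l\E(e^{KW_l}-1)=o(a)$ for each fixed $K>0$. Then $\max_{|A|\le r}\sum_{l\in A}W_l$ is negligible.

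\noindent{\rm(iii)} Let $\xi$ and $\zeta$ be path-independent fields whose entries are Bernoulli or Poisson variables of mean at most $a$. Suppose that the restrictions of the pair $(\xi,\zeta)$ to the cores are independent, and that $\max_lP(\xi|_{Q_l}\ne\zeta|_{Q_l})=o(a)$. Then $\|\xi-\zeta\|$ is negligible.

Each conclusion is uniform over any family for which the hypotheses hold uniformly.
\end{lemma}

\begin{proof}
(i) Apply Lemma \ref{l2} to $K\eta$ with $y=r+\lceil3L\rceil$. With probability at least $1-a^3$ we get $\|\eta\|\le o(B)+Cy/K$. Here $y=O(B)$ and $K$ is arbitrary.

(ii) Let $z=\sum_l\E(e^{KW_l}-1)=o(t)$. Expanding as in \eqref{ZR}, we get
\[
\E\exp\Bigl(K\max_{|A|\le r}\sum_{l\in A}W_l\Bigr)\le\sum_{j\le r}\frac{z^j}{j!}\le\sum_{j\ge0}\frac{(rz)^j}{j!^2}\le e^{2\sqrt{rz}}=e^{o(B)} .
\]
Since $L=O(B)$, Markov's inequality with $K$ large gives the claim.

(iii) By (i), the buffer rows of $\xi$ and of $\zeta$ make a negligible contribution. Let $\eta$ equal $\xi-\zeta$ on the cores and zero elsewhere, and put $W_l=\max_\pi\sum_{x\in\pi\cap Q_l}|\eta_x|$.

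Regard the entries of $\xi$ and $\zeta$ as numbers of points. For either field, the expected number of $j$-sets of points of $Q_l$ that lie on a common path is at most $(qa)^j/j!$. Therefore $P(W_l\ge2j-1)\le2(qa)^j$, and
\[
\E(e^{KW_l}-1)\le e^{2K}P(W_l\ge1)+2\sum_{j\ge2}(e^{2K}qa)^j=o(a).
\]

Define a field $\hat\eta$ with one row for each band by $\hat\eta_{l,j}=\sum_{i:(i,j)\in Q_l}\eta_{i,j}$. Its rows are independent and $|\hat\eta_{l,j}|\le W_l$. Applying (i) to its positive and negative parts shows that $\|\hat\eta\|$ is negligible. A path is constant on all but at most $r$ bands. Replacing it on each band by its first value there, we obtain
\[
\|\eta\|\le\|\hat\eta\|+2\max_{|A|\le r}\sum_{l\in A}(W_l+\E W_l).
\]
Part (ii) completes the proof.
\end{proof}

We now turn to the solvable model. Let $\mathcal N_0,\dots,\mathcal N_m$ be independent Poisson processes of rate one, and put
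\[
G^\pm(\tau,m)=\max_{0=\tau_0\le\dots\le\tau_{m+1}=\tau}\ \pm\Bigl(\sum_{j=0}^m\bigl(\mathcal N_j(\tau_{j+1})-\mathcal N_j(\tau_j)\bigr)-\tau\Bigr).
\]

\begin{lemma}\label{l4}
Fix $s>0$ and let $\theta=sL/B$.

\noindent{\rm(i)} If $r/L\to\lambda<\infty$, then $\limsup L^{-1}\log\E e^{\theta G^\pm(t,r)}\le\Psi_{\lambda,\gamma}(s)$.

\noindent{\rm(ii)} If the integers $g,m\ge1$ satisfy $m\to\infty$ and $gm/L\to\lambda\in(0,\infty)$, then
\[
gL^{-1}\log\E e^{\theta G^+(a[N/g],m)}\to\Psi_{\lambda,\gamma}(s).
\]
\end{lemma}

\begin{proof}
Read the labels $j$ of the Poisson points of $(0,\tau]$ in time order. Let $\nu_1\ge\dots\ge\nu_{m+1}\ge0$ be the Robinson--Schensted--Knuth shape of this word, and let $h_i=\nu_i+m+1-i$. We use three known facts.

First, $\nu_1+\dots+\nu_l$ is the largest size of a union of $l$ weakly increasing subsequences \cite{Gr}. Second, the $h_i$ form the Charlier ensemble, whose weights are proportional to $\prod_{i<j}(h_i-h_j)^2\prod_i\tau^{h_i}/h_i!$ \cite{Jo}. Third, the factorial moments of this ensemble are given by
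\begin{equation}\label{Led}
\E\sum_{i=1}^{m+1}\binom{h_i}{p}=\sum_{l=0}^m\sum_{i=0}^p\binom li\binom pi\frac{\tau^{p-i}}{(p-i)!},\qquad p\ge0 ;
\end{equation}
see \cite{Le}, or \cite[Theorem 1]{CCO}.

The first fact gives $G^+=\nu_1-\tau$. Next, if $j(\cdot)$ is a non-increasing path, the points off it are covered by the $m$ non-decreasing paths $l+\one\{j(\cdot)\le l\}$, $0\le l<m$. So at least $\nu_{m+1}$ points lie on it (compare \cite{OY}). Reversing the labels shows that $G^-$ is stochastically at most $\tau-\nu_{m+1}$.

Let $A_m(z)=\sum_j\binom mjz^j/j!$. Multiply \eqref{Led} by $(w-1)^p$ and sum over $p$. The series converge absolutely. Using
\[
\sum_{j\ge0}\binom{i+j}{i}\frac{z^j}{j!}=e^zA_i(z),\qquad
\sum_i\binom li\binom ij(w-1)^i=\binom lj(w-1)^jw^{l-j},
\]
we find
\[
\E\sum_{i=1}^{m+1}w^{h_i}=e^{\tau(w-1)}\sum_{l=0}^mw^lA_l\Bigl(\frac{\tau(w-1)^2}{w}\Bigr),\qquad w>0 .
\]
Put $F=\exp(\tau(e^\theta-1-\theta))\,A_m(4\tau\sinh^2(\theta/2))$. For $w=e^\theta$, the largest terms of the two sums are those with $i=1$ and $l=m$. For $w=e^{-\theta}$, we keep the term $i=m+1$ on the left and use $w^lA_l\le A_m$ and $e^{-\theta}-1+\theta\le e^\theta-1-\theta$. This yields
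\begin{equation}\label{mgf}
\E e^{\theta G^+(\tau,m)}\ge\frac{F}{m+1},\qquad \E e^{\theta G^\pm(\tau,m)}\le(m+1)F .
\end{equation}

Suppose that $m\to\infty$ and $z/m\to z_0=4\sinh^2u$ with $u>0$. By Stirling's formula,
\[
\frac{\log A_m(z)}m\to\max_{0\le p\le1}\Bigl\{p\log\frac{ez_0}{p^2}-(1-p)\log(1-p)\Bigr\}=2u+1-e^{-2u},
\]
the maximum being attained at $p=1-e^{-2u}$. Since $\theta\to\gamma s$ and $t\theta^2=s^2L$, inserting this in \eqref{mgf} proves (ii), and also (i) for $\lambda>0$. For $\lambda=0$, use $A_m(z)\le e^{2\sqrt{mz}}$.
\end{proof}

The next lemma is the usual change of measure bound.

\begin{lemma}\label{l5}
Suppose that $L^{-1}\log\E e^{sLX_N}\to\Phi(s)$ for all $s>0$, where $\Phi$ is finite and differentiable, $\Phi(0+)=0$, and $\Phi(s)/s\to\infty$ as $s\to\infty$. Let $c_\Phi=\min_{s>0}(1+\Phi(s))/s$. For each $c<c_\Phi$ there is $\sigma\in(0,1)$ such that $P(X_N>c)\ge a^{1-\sigma}$ for large $N$.
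\end{lemma}

\begin{proof}
The function $\Phi$ is convex, so $\Phi'$ is continuous and $s\Phi'(s)-\Phi(s)$ is non-decreasing. At the smallest minimizer $s_*$ of $(1+\Phi(s))/s$, we have $s_*\Phi'(s_*)-\Phi(s_*)=1$ and $\Phi'(s_*)=c_\Phi$. For $s<s_*$ close to $s_*$, it follows that $\Phi'(s)>c$ and $s\Phi'(s)-\Phi(s)<1$. Under the law with density proportional to $e^{sLX_N}$, Chernoff's inequality gives $X_N\to\Phi'(s)$ in probability. Hence $P(X_N>c)\ge\exp\{-L(s\Phi'(s)-\Phi(s)+o(1))\}$.
\end{proof}

The equations for $s_*$ in this proof also give the values of $\kappa$ announced in the introduction. For $\Phi=\Psi_{0,\gamma}$ with $\gamma>0$, put $\beta=e^{\gamma s}$. Then $\Phi'=(\beta-1)/\gamma$ and $s\Phi'-\Phi=(\beta\log\beta-\beta+1)/\gamma^2$. For $\Phi=\Psi_{\lambda,0}$ with $\lambda>0$, we have $s=2\sqrt\lambda\sinh u$ and
\[
\Phi=\lambda(\sinh2u+2u),\qquad\Phi'=2\sqrt\lambda\cosh u,\qquad s\Phi'-\Phi=\lambda(\sinh2u-2u).
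\]
This gives \eqref{GUE} with $z=2\cosh u$. Finally, $\Psi_{\lambda,\gamma}$ is convex by Lemma \ref{l4}(ii), and its slope at zero is $2\sqrt\lambda$. Therefore
\begin{equation}\label{big}
\kappa(\lambda,\gamma)\ge\sqrt{2\lambda}.
\end{equation}

We can now prove the two comparisons with the Poisson model. The first holds for every step, however strong the dependence between paths may be.

\begin{proposition}\label{p1}
Let $r/L\to\lambda<\infty$ and $c>\sqrt2\,\kappa(\lambda,\gamma)$. For every sequence of steps $k$,
\[
\sup_{|I|\le a}P(\|\xi^I\|>cB)=o(a).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Poisson clusters.} Call a non-empty subset $A$ of a core an \emph{antichain} if no path meets it twice. Let $\mathcal C_l=\{x\in Q_l:\xi^I_x=1\}$. By path-independence, the probability that some path meets $\mathcal C_l$ twice is at most $q^2a^2$.

For each antichain $A\subset Q_l$ put $p_A=P(\mathcal C_l=A)$, so that $\sum_{A\subset Q_l}p_A\le qa$. Let the $Z_A$ be independent Poisson variables with means $p_A$, and let $\zeta=\sum_AZ_A\one_A$, summed over the antichains of all cores. Each $\zeta_x$ is Poisson with mean $m_x=\sum_{A\ni x}p_A\le a$. Different sites of a path involve disjoint sets of the $Z_A$, so $\zeta$ is path-independent. Moreover,
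\[
P(\zeta|_{Q_l}=\one_A)\ge p_A(1-qa),\qquad P(\zeta|_{Q_l}=0)\ge P(\mathcal C_l=\emptyset).
\]
The laws of $\xi^I|_{Q_l}$ and $\zeta|_{Q_l}$ are therefore within total variation distance $2q^2a^2=o(a)$. Couple them maximally, independently for each core. By Lemma \ref{l3}(iii), $\|\xi^I-\zeta\|$ is negligible, uniformly in $I$.

\emph{Step 2: splitting the clusters.} Fix $\theta>0$ and a sign. For a deterministic array $z$, put
\[
F(z)=\exp\Bigl(\theta\max_\pi\ \pm\sum_{x\in\pi}(z_x-m_x)\Bigr),\qquad \nabla_AF(z)=F(z+\one_A)-F(z).
\]
We claim that, for every antichain $A$,
\begin{equation}\label{sub}
\nabla_AF(z)\le\sum_{x\in A}\nabla_{\{x\}}F(z).
\end{equation}
For the plus sign all terms are non-negative. An optimal path for $z+\one_A$ meets $A$ at most once, so the left side is at most one of the terms on the right. For the minus sign $F$ is non-increasing, so the left side is at most each term on the right. An optimal path for $z$ meets $A$ at most once, so at most one of these terms is non-zero. This proves \eqref{sub}.

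We now interpolate, as in the Slepian-type inequalities for infinitely divisible laws \cite{HPS}. For $0\le v\le1$, let $\zeta^{(v)}$ be the sum of independent Poisson multiples of the arrays $\one_A$, with means $(1-v)p_A$, and of the arrays $\one_{\{x\}}$, with means $vm_x$. Differentiating the Poisson weights and using \eqref{sub}, we get
\[
\frac{d}{dv}\E F(\zeta^{(v)})=\sum_Ap_A\,\E\Bigl[\sum_{x\in A}\nabla_{\{x\}}F(\zeta^{(v)})-\nabla_AF(\zeta^{(v)})\Bigr]\ge0 .
\]

The field $\zeta^{(0)}$ has the law of $\zeta$, and $\zeta^{(1)}$ has independent entries. By Jensen's inequality, raising all the means of $\zeta^{(1)}$ to $a$ and recentering can only increase the expectation further. The resulting field has the law of $(\mathcal N_j(ia)-\mathcal N_j((i-1)a))_{i,j}$. Its paths correspond to switching times $\tau_j$ that are multiples of $a$. Consequently
\[
\E\exp\bigl(\theta\max_\pi\pm S_\pi(\zeta)\bigr)\le\E e^{\theta G^\pm(t,r)} .
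\]
Choose $c'<c$ and $s>0$ with $sc'-\Psi_{\lambda,\gamma}(s)>1$, and take $\theta=sL/B$. Lemma \ref{l4}(i) and Markov's inequality give $P(\|\zeta\|>c'B)=o(a)$, uniformly in $I$. Together with Step 1, this proves the proposition.
\end{proof}

\begin{proposition}\label{p2}
Let $r$ be arbitrary. Let $g,m,d\ge1$ be integers depending on $N$ such that, for some $\varepsilon>0$ and all large $N$,
\[
gmd\le r,\qquad (m+1)d\le k,\qquad gm=O(L),\qquad k/d\le a^{-2+\varepsilon}.
\]
Let $\Gamma_N$ be a sum of $g$ independent copies of $G^+(a[N/g],m)$. Suppose that, for some $c$ and some $\sigma\in(0,1)$, we have $P(\Gamma_N>cB)\ge a^{1-\sigma}$ for large $N$. Then
\[
\max_\pi\omega_\pi(a)\ge(c-o_P(1))B .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: choice of sites.} Keep only the columns $0,d,\dots,gmd$, and relabel them $0,1,\dots,r'$, where $r'=gm$. The site $(i,j)$ now refers to the $k$ exponential variables that follow the position $(i-1)k+jd$. Define bands, cores and $q$ with $r'$ in place of $r$. Since $d\le k$, the cores are still independent.

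Let $N_0=[N/g]$, and let $\Sigma$ be the union of the $g$ rectangles
\[
\{(i,j):(v-1)N_0<i\le vN_0,\ (v-1)m\le j\le vm\},\qquad 1\le v\le g .
\]
Since $k-md\ge d$, the positions of two distinct sites of $\Sigma$ differ by at least $d$.

\emph{Step 2: choice of windows.} Let $M=[a^{-1+\sigma/2}]$. For $1\le w\le M$, let $I_w$ be the interval of length $a$ with left end $\frac14+\frac{w-1}{2M}$. For large $N$ these intervals lie in $[\frac14,\frac34]$ and are separated by gaps of length at least $1/(4M)$. We claim that, for distinct $x,x'\in\Sigma$,
\begin{equation}\label{cond}
P\Bigl(V_{x'}\in\bigcup_wI_w\Bigm|V_x\Bigr)\le\beta:=C\bigl(Ma+a\sqrt{k/d}\bigr),
\end{equation}
where we take $C\ge1$.

Given the exponential variables that form $V_x$, the variable $H_k^{-1}(V_{x'})$ is a constant plus a gamma variable of shape at least $d$. Its density $f$ is unimodal and bounded by $Cd^{-1/2}$. By Stirling's formula, $k^{1/2}H_k'$ lies between two positive absolute constants on $H_k^{-1}([\frac14,\frac34])$. So the intervals $J_w=H_k^{-1}(I_w)$ have length at most $Ca\sqrt k$, and the gaps between them have length at least $\sqrt k/(CM)$. With at most two exceptions, $\sup_{J_w}f$ is at most the average of $f$ over the adjacent gap on the side of the mode, and these gaps are distinct. Hence
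\[
\sum_w\sup_{J_w}f\le C\bigl(d^{-1/2}+Mk^{-1/2}\bigr),
\]
which proves \eqref{cond}. By our assumptions, $\beta$ is bounded by a fixed positive power of $a$ for large $N$.

\emph{Step 3: a simultaneous coupling.} Fix a core $Q$. We compare the array $(\xi_x^{I_w})$, indexed by $x\in Q\cap\Sigma$ and $w\le M$, with an array $(\zeta_x^w)$ of independent Poisson variables of mean $a$. Consider the configuration equal to one at a given $(x,w)$ and to zero elsewhere. For the first array its probability is at least $a(1-q\beta)$, by \eqref{cond}. For the second it is at least $ae^{-qMa}\ge a(1-q\beta)$. Under a maximal coupling of the two arrays, therefore,
\[
P(\xi^{I_w}_x\ne\zeta^w_x)\le P(\xi^{I_w}_x\ne0)+P(\zeta_x^w\ne0)-2P(\xi_x^{I_w}=\zeta_x^w=1)\le2qa\beta .
\]
Perform this coupling independently for each core. On the buffer rows of $\Sigma$, use fresh independent Poisson variables of mean $a$, and set $\zeta^w=0$ off $\Sigma$. The fields $\zeta^1,\dots,\zeta^M$ are then independent, with independent entries. Since $q^2\beta\to0$, Lemma \ref{l3}(iii) and a union bound give
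\begin{equation}\label{cpl}
\max_{w\le M}\|\xi^{I_w}\one_\Sigma-\zeta^w\|=o_P(B).
\end{equation}

\emph{Step 4: continuous time.} Scatter $\zeta^w_{i,j}$ points independently and uniformly over the time interval $((i-1)a,ia]$ of line $j$. Each rectangle then carries $m+1$ independent Poisson processes. The sum $\Gamma^w$ of the $g$ corresponding variables $G^+$ is a copy of $\Gamma_N$, and the $\Gamma^w$ are independent. Thus
\begin{equation}\label{ind}
P\bigl(\max_w\Gamma^w\le cB\bigr)\le(1-a^{1-\sigma})^M\to0 .
\end{equation}

Take optimal continuous paths for $\Gamma^w$. In each row where a point is collected, choose the column of one such point. In the other rows of $\Sigma$, choose any column that is visited. In the fewer than $g$ remaining rows, choose the column $r'$. This defines a path $\pi$.

The path $\pi$ loses points only in the at most $r'$ rows in which a continuous path changes line. In such a row $i$ it loses at most $W_i=(\sum_j\zeta^w_{i,j}-1)^+$ points. Since $\E(e^{KW_i}-1)=O(L^2a^2)=o(a)$, Lemma \ref{l3}(ii) shows that $S_\pi(\zeta^w)\ge\Gamma^w-o_P(B)$, simultaneously for all $w$. Also $S_\pi(\xi^{I_w})\ge S_\pi(\xi^{I_w}\one_\Sigma)-ga$. The proposition now follows from \eqref{cpl} and \eqref{ind}.
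\end{proof}

\section{Proofs of the results}\label{s3}

Our hypotheses are unchanged when $a$ is replaced by an equivalent sequence. By Lemma \ref{l1}, it is therefore enough to prove the bounds on maxima and minima with $\omega_\pi(a)/(\sqrt2B)$ in place of $T_N(\pi)$.

\medskip
\noindent\textbf{Proof of Part I of Theorem \ref{t1}.} Put $y=r+\lceil3L\rceil$. Below, $C'$ denotes constants that depend only on $\lambda$ and $\gamma$.

\emph{The maximum.} Fix $\delta\in(0,1)$ and let $h=1/\lceil1/(\delta a)\rceil$. Divide $(0,1]$ into intervals of length $2^{-l}h$, called cells of level $l$. Let $l_1$ be the first $l\ge0$ with $2^{-l}t\le B$.

For each cell $J$ of level $l\le l_1$, apply Lemma \ref{l2} to the field $\log(1/\delta)\,\xi^J$, with $p=2^{-l}a$ and with $y+l$ in place of $y$. Outside an event of probability at most $\sum_l2^lh^{-1}e^{-y-l}=O(a^2)$, we obtain
\begin{equation}\label{cells}
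\sum_{l=0}^{l_1}\max_{J\text{ of level }l}\|\xi^J\|
\le\frac{C}{\log(1/\delta)}\sum_{l=0}^{l_1}\Bigl(\sqrt{2^{-l}t(y+l)}+y+l\Bigr)\le\frac{C'B}{\log(1/\delta)} .
\end{equation}
Here we used $L(l_1+1)^2\le CL(1+t/B)=C(L+B)$.

Now let $|I|\le a$. Let $I^0$ be the union of the cells of level $0$ contained in $I$. Let $I^-$ and $I^+$ be the unions of the cells of level $l_1$ that are contained in $I$ and that meet $I$, respectively. Each of $I^-$ and $I^+$ is the disjoint union of $I^0$ and at most four cells of each level. Counts are monotone in the interval and $N2^{-l_1}h\le\delta B$, so
\[
S_\pi(\xi^{I^-})-2\delta B\le S_\pi(\xi^I)\le S_\pi(\xi^{I^+})+2\delta B .
\]
For fixed $\delta$ there are $O(1/a)$ possible intervals $I^0$, all of length at most $a$. Let $c>\sqrt2\,\kappa(\lambda,\gamma)$. Proposition \ref{p1} and \eqref{cells} show that, with probability tending to one,
\[
\max_\pi\omega_\pi(a)\le\Bigl(c+2\delta+\frac{4C'}{\log(1/\delta)}\Bigr)B .
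\]
Since $c$ and $\delta$ are arbitrary, the bound on the maximum follows.

\emph{The minimum.} The law of $\omega_0(a)$ does not depend on $r$. The bound just proved, applied with $r=0$, gives $\min_\pi\omega_\pi(a)\le(\sqrt2\,\kappa(0,\gamma)+o_P(1))B$.

For the converse, fix $\rho\in(0,1)$ and $c<(1-\rho)\sqrt2\,\kappa(0,\gamma)$. Round the paths with $d=[\rho N/y]$. By \eqref{net}, for large $N$ there are at most $(9/\rho)^y$ rounded paths $\pi'$. Enlarge each $R(\pi')$ to a set of exactly $[\rho N]$ rows. Let $I_w=((w-1)a,wa]$ for $1\le w\le[1/a]$, and let $X_w(\pi')$ be the centered sum of $\xi^{I_w}$ along $\pi'$ over the rows outside $R(\pi')$.

The $X_w(\pi')$ are centered components of a multinomial vector with $N-[\rho N]$ trials. By the binomial moment generating function, Lemma \ref{l5} applies to $X_w(\pi')/B$ with $\Phi=(1-\rho)\Psi_{0,\gamma}$, and $c<c_\Phi$. Mallows' inequality \cite{Ma} states that the joint distribution function of a multinomial vector is at most the product of its marginal distribution functions. Hence, for some $\sigma>0$,
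\[
P\Bigl(\min_{\pi'}\max_wX_w(\pi')\le cB\Bigr)\le(9/\rho)^y(1-a^{1-\sigma})^{[1/a]}\to0 .
\]

If $\pi^{(d)}=\pi'$, then $S_\pi(\xi^{I_w})-X_w(\pi')$ is the contribution of the rows in $R(\pi')$. When $\gamma>0$, this contribution is at least $-\rho t\sim-\rho B/\gamma$. When $\gamma=0$, apply Lemma \ref{l2} to these rows, with $p=2a$ and with $y\lceil1+\log(9/\rho)\rceil$ in place of $y$. Outside an event of probability at most $a^{-1}e^{-y}$, all the contributions are then bounded in absolute value by $C'\sqrt{\rho\log(9/\rho)}\,B+o(B)$. In both cases, letting $\rho\downarrow0$ and $c\uparrow\sqrt2\,\kappa(0,\gamma)$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Part II of Theorem \ref{t1}.} The case $\lambda=0$ is contained in Part I. For $\lambda>0$, take
\[
d=1,\qquad m=\min(k-1,[\sqrt r\,]),\qquad g=[r/m].
\]
Then $m\to\infty$ and $gm/L\to\lambda$. By (K), these integers meet the conditions of Proposition \ref{p2}. By Lemma \ref{l4}(ii), Lemma \ref{l5} applies to $\Gamma_N/B$ with $\Phi=\Psi_{\lambda,\gamma}$. So Proposition \ref{p2} may be used with any $c<\sqrt2\,\kappa(\lambda,\gamma)$. Together with Part I, this gives the limit of the maximum.

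Any arrangement can be brought to $\pi=0$ by repeatedly replacing its first non-zero coordinate by zero. Each such move changes one $k$-spacing, and so changes $T_N$ by at most $1/(\sqrt2B)\to0$. The values of $T_N$ are therefore asymptotically dense between their minimum and their maximum. \qed

\medskip
\noindent\textbf{Proof of Part III of Theorem \ref{t1}.} Take $m=d=1$ and any integers $g\le r$ with $g/L\to\lambda$. They meet the conditions of Proposition \ref{p2}, because $k\ge2$ and (K) holds. Put $\tau=a[N/g]$. Keeping only the two constant paths, we have
\[
G^+(\tau,1)\ge Y:=\max(\mathcal N_0(\tau),\mathcal N_1(\tau))-\tau .
\]
Now $\tau\to1/(\lambda\gamma^2)\in(0,\infty]$. So $(\mathcal N_0(\tau)-\tau)/\sqrt\tau$ has bounded exponential moments of each order, and converges in law to a variable $X$. This limit is standard normal if $\gamma=0$, and is a standardized Poisson variable otherwise.

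Let $X'$ be an independent copy of $X$, and let $\theta=sL/B$. Since $\theta\sqrt\tau\to s/\sqrt\lambda$,
\[
\frac gL\log\E e^{\theta Y}\to\Phi(s):=\lambda\log\E e^{s\max(X,X')/\sqrt\lambda}.
\]
As $X$ is not degenerate, $\Phi(s)>\lambda\log\E e^{sX/\sqrt\lambda}=\Psi_{0,\gamma}(s)$ for all $s>0$. The function $\Phi$ satisfies the conditions of Lemma \ref{l5}, and the minimum defining $c_\Phi$ is attained. Hence $c_\Phi>\sqrt2\,\kappa(0,\gamma)$.

Since $\Gamma_N$ dominates a sum of $g$ independent copies of $Y$, Lemma \ref{l5} shows that Proposition \ref{p2} applies with any $c<c_\Phi$. The number $c_\Phi$ depends only on $\lambda$ and $\gamma$, which proves the claim. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}.} Part I is the case $\lambda=0$ of Part I of Theorem \ref{t1}.

For Part III, fix $\lambda>0$ and take $g=1$, $m=[\lambda L]$ and $d=[k/(m+1)]$. For large $N$ we have $d\ge1$, $md\le k-1\le r$ and $k/d\le2(m+1)$. Lemma \ref{l4}(ii), Lemma \ref{l5} and Proposition \ref{p2} give $\max_\pi T_N(\pi)\ge\kappa(\lambda,\gamma)-o_P(1)$. Since $\lambda$ is arbitrary, the claim follows from \eqref{big}.

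For Part II, suppose that $r\ge\lambda L$ along a subsequence, for some $\lambda>0$. If (K) holds along this subsequence, the proof of Part III of Theorem \ref{t1} applies with $g=[\lambda L]$, and (U) fails. Otherwise $r\ge k-1$, and $k/L\to\infty$ along a further subsequence. Then (U) fails by Part III of the present theorem. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c1}.} Theorem \ref{t1} remains true when the factor $n+1$ in the definition of $\alpha_N^\pi$ is replaced by $Nk$. Indeed, this only replaces $\mu$ in Lemma \ref{l1} by $(E_1+\dots+E_{n+1})/(Nk)$. We still have $k(\mu-1)^2=O_P(1/N)$, because $r^2=o(N)$.

After $r$ deletions, the non-overlapping $k$-spacings are
\[
U_{ik+\sigma_i,n}-U_{(i-1)k+\sigma_{i-1},n},\qquad 1\le i\le N,
\]
for some integers $0=\sigma_0\le\dots\le\sigma_N=r$, and every such sequence occurs. The $i$-th of these spacings equals $D_i^\sigma$ unless $\sigma_i\ne\sigma_{i-1}$, which happens at most $r$ times. Conversely, every arrangement becomes such a sequence when its last coordinate is set to $r$. The two sets of normalized moduli are therefore within Hausdorff distance $(r+1)/(\sqrt2B)$. This tends to zero, since $r=O(L)$ and $L/B\to\gamma=0$. \qed

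\begin{remark}
Some upper bound on $k$ is needed in Parts II and III of Theorem \ref{t1}. If $r=O(L)$, then $H_k'\le Ck^{-1/2}$ gives $\max_{i,j}|V_{i,j}-V_{i,0}|=O_P(k^{-1/2}r\log N)$. For $k\ge N^3$ this is $o_P(1/N)$. With probability tending to one we then have $\omega_\pi(a)\le\omega_0(a+2/N)+2$ for all $\pi$, so (U) holds. We do not claim that the exponent in (K) is optimal. We have not determined the exact limit of the maximum for fixed $k\ge2$ and $\lambda>0$, and we have not treated the windows with $Na=o(L)$ considered in Part IV of \cite[Theorem 1]{Lo}.
\end{remark}

\end{document}
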